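# Exact Dynamical Recovery of Time-varying Sparse Signals: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Analog networks for Sparse Recovery (SR) are intended for signals that change while they are measured. Yet their finite-time guarantees concern constant signals, and their tracking guarantees leave a lag. We prove that a sliding-mode network with a cap on the number of active nodes recovers time-varying sparse signals exactly, after a finite time and from every initial state. With $O(\epsilon^{-1}s\log(eN/s))$ measurements, all $s$ coefficients may move at once at a fraction $1-\epsilon$ of the slew rate of a node. More generally, each node may run a homogeneous scalar tracker, such as Levant's differentiator of any order. Let $g$ be the noise gain of one isolated tracker and $\delta$ the restricted isometry constant at order $O(s)$. Exact recovery holds if $\delta g<1$, and it fails for some time-varying dictionary if $\delta g>1$. For relay nodes, the critical speed is therefore $1-2\delta^2$ times the slew rate. We also give dimension-free bounds under noise and an order-optimal discretization.

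**Index Terms**—Sparse Recovery, Time-varying Signals, Sliding Mode, Finite-time Convergence, Small-gain Theorem

## I. INTRODUCTION

The task of SR is to find a vector $x\in\mathbb R^N$ with at most $s$ nonzero entries from $M\ll N$ linear measurements. In real-time applications the data form a stream,

$$y(t)=\Phi(t)x(t)+\varepsilon(t),$$

where $\Phi$ is the dictionary, usually constant, and $\varepsilon$ is noise. Under the Restricted Isometry Property (RIP) [2], a standard estimate at each instant is

$$x^*\in\arg\min_x\ \tfrac12\|y-\Phi x\|_2^2+\lambda\|x\|_1. \tag{1}$$

The Locally Competitive Algorithm (LCA) [3] solves (1) with an analog network. Yu, Zheng and Barbot [1] inserted a signed power $\lceil r\rfloor^\alpha=|r|^\alpha\operatorname{sgn}r$ in each of its nodes:

$$\dot u=-\big\lceil u+(\Phi^T\Phi-I)T_\lambda(u)-\Phi^Ty\big\rfloor^\alpha . \tag{2}$$

Here $T_\lambda$ is soft thresholding, and $\alpha=1$ gives LCA. They sought finite-time convergence in order to follow moving signals. Their analysis treats constant data, and tracking is supported by a simulation. Their network has since been applied to attack reconstruction [4], and systems with fixed-time convergence have been proposed, again for constant data [5]–[7].

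The closest tracking theorem known to us is that of Balavoine, Rozell and Romberg for LCA [8, Thm. 2]. Its error bound contains a lag that grows with the Euclidean speed of the signal. It also contains a threshold bias, which its hypotheses force to be at least $\sup_t\|x(t)\|_2$. Prediction-correction flows [9] remove the lag for strongly convex costs, but they invert a Hessian and use the derivative of the data.

This paper asks whether a network like (2) can output $x(t)$ exactly, and how fast the signal may move. Since any system can be accelerated by rescaling time, speed must be measured against the slew rate of a node.

### A. Recall of Scalar Trackers

Suppose that one coefficient $x(t)$ is observed directly and that $|\dot x|\le\mu$. If $\mu<1$, the relay $\dot u=-\operatorname{sgn}(u-x)$ reaches $x$ in finite time and stays on it. If $\mu>1$, no system with $|\dot u|\le1$ can follow every such signal.

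Levant's differentiators [10], [11] extend this to signals with a bounded derivative of order $n+1$. They recover the first $n$ derivatives as well, and they confine the switching to their last internal state. We will show that these trackers work on compressed measurements with their gains unchanged.

### B. Motivations

In a network, node $i$ sees its own error $e_i$ plus an interference $\xi_i$ from the other nodes. The RIP bounds this interference only in the Euclidean norm. A model of the situation is

$$\dot e=-\operatorname{sgn}(e+\xi)-\dot x,\qquad \|\xi\|_2\le\delta\|e\|_2,\qquad\|\dot x\|_\infty\le\mu .$$

In high dimension $\|e\|_2$ can increase, because $\xi$ can reverse the signs of many small entries. So can $\|e\|_\infty$, because $\xi$ can reverse one of many large entries. Assuming contraction in the maximum norm would be a coherence condition, which costs on the order of $s^2$ measurements [2, Ch. 5].

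The cubic norm avoids both problems. A relay decreases $|e_i|^3$ at a rate proportional to $e_i^2$, and squares are what the RIP controls. A sign is wrong only when $|\xi_i|\ge|e_i|$, so

$$\frac{d}{dt}\frac{\|e\|_3^3}{3}\le-(1-\mu)\|e\|_2^2+2\|\xi\|_2^2\le-(1-\mu-2\delta^2)\|e\|_2^2 .$$

We develop this observation into a threshold theorem. Section II presents the network and the main results, which are proved in Section III. Section IV relates them to earlier work. Section V treats noise and sampling, and Section VI concludes.

## II. SPARSE TRACKING VIA A DYNAMICAL SYSTEM

### A. Preliminaries

Let $|v|_{(j)}$ be the $j$-th largest magnitude among the entries of $v$, and put

$$\|v\|_{k,p}=\max_{|J|\le k}\|v_J\|_p .$$

Scalar functions act entrywise. We set $T_\theta(u)=\max(|u|-\theta,0)\operatorname{sgn}u$ and $\lceil r\rfloor^0=\operatorname{sgn}r$, with $\operatorname{sgn}0=[-1,1]$. The data $\Phi$ and $y$ are measurable and locally bounded.

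**Assumption 1** (RIP of order $k\le N$). *There is $\delta\in(0,1)$ such that, for all $t$ and all $k$-sparse $v$,*

$$(1-\delta)\|v\|_2^2\le\|\Phi(t)v\|_2^2\le(1+\delta)\|v\|_2^2 .$$

### B. The Proposed Dynamical System

Fix $\lambda\ge0$ and an integer $q\ge1$. We raise the threshold whenever this is needed to keep fewer than $s+q$ nodes active:

$$A(u)=T_{\theta(u)}(u),\qquad\theta(u)=\max\{\lambda,|u|_{(s+q)}\}.$$

The residual has the same form as in (2):

$$R_t(u)=u+(\Phi^T\Phi-I)A(u)-\Phi^Ty .$$

A *neuron* is specified by an order $n\ge0$, an exponent $0<\beta\le1/(n+1)$, gains $k_0,\dots,k_n>0$, and a bound $\mu\ge0$. We require $\mu=0$ unless $\beta=1/(n+1)$. The network is

$$\dot u^{[j]}=u^{[j+1]}-k_j\lceil R_t(u)\rfloor^{1-(j+1)\beta}\quad(0\le j\le n),\qquad\hat x=A(u), \tag{3}$$

where $u^{[0]}=u$ and $u^{[n+1]}=0$. It uses no derivative of the data. Three cases are of interest.

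- $n=0$, $\beta=k_0=1$ gives the *relay network* $\dot u=-\operatorname{sgn}R_t(u)$, whose nodes have slew rate one.
- $n=0$, $\beta=1-\alpha$, $k_0=1$ gives the nodes of (2).
- $n\ge1$, $\beta=1/(n+1)$ gives Levant's differentiator. For $n=1$, this is the node of (2) with $\alpha=1/2$ and one added relay-driven integrator.

The right-hand side of (3) is upper semicontinuous in the state, has compact convex values, and grows at most linearly. Hence absolutely continuous solutions exist on $[0,\infty)$ [12]. Our recovery results hold for every solution.

Let $\mathcal X$ be the class of curves $w$ such that $w^{(n)}$ is Lipschitz and $\|w^{(n+1)}\|_\infty\le\mu$ almost everywhere.

**Definition 1.** A *target* is a curve $w\in\mathcal X$ such that $T_\lambda(w(t))$ is $s$-sparse and $R_t(w(t))=0$ for all $t$.

There are two main examples.

1. If $\lambda=0$ and $\varepsilon=0$, every $s$-sparse signal $x\in\mathcal X$ is a target. No minimum amplitude or dwell time of the support is required.
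2. If $\lambda>0$ and (1) has an $s$-sparse solution $x^*(t)$, put $w=x^*+\Phi^T(y-\Phi x^*)$. The optimality conditions give $T_\lambda(w)=x^*$ and $R_t(w)=0$. Thus $w$ is a target whenever it belongs to $\mathcal X$.

For any $w\in\mathcal X$, write

$$e=u-w,\qquad\xi=R_t(u)-e .$$

The errors $\zeta^i=(u_i^{[j]}-w_i^{(j)})_{j=0}^n$ of node $i$ solve the following system, with input $\xi_i$ and with $d=-w_i^{(n+1)}$:

$$\dot\zeta_j=\zeta_{j+1}-k_j\lceil\zeta_0+\xi\rfloor^{1-(j+1)\beta}\quad(0\le j\le n),\qquad\zeta_{n+1}:=d(t)\in[-\mu,\mu]. \tag{4}$$

This is the error equation of one isolated tracker with measurement noise $\xi$.

**Definition 2.** The neuron is *stable* if, for $\xi=0$, the origin of the differential inclusion (4) is globally asymptotically stable. Its *gain* $g$ is the least constant such that

$$\int_0^T\zeta_0^2\,dt\le g^2\int_0^T\xi^2\,dt$$

for all $T$, all bounded measurable $\xi$, and all solutions with $\zeta(0)=0$.

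Levant's differentiator can be tuned to be stable for every $n$ and $\mu$ [10], [11]. We will see that every stable neuron has finite gain. From now on,

$$K=2s+q,\qquad\kappa=1+s/q,\qquad\eta=\delta\sqrt\kappa .$$

**Theorem 1** (Recovery near the slew rate). *Let Assumption 1 hold with order $2K$, and suppose that*

$$\gamma:=1-\mu-2\kappa\delta^2>0 .$$

*For every target $w$, every solution of the relay network satisfies $u(t)=w(t)$ and $\hat x(t)=T_\lambda(w(t))$ for*

$$t\ge\|u(0)-w(0)\|_{K,3}/\gamma .$$

*If $\|w(t)\|_\infty\le B$ for all $t$ and the integrators saturate at $\pm B$, the same conclusion holds for*

$$t\ge\frac{2B}{\gamma}\Big(1+\frac13\ln K\Big).$$

**Remark 1.** For $q=s$, the hypothesis is $\mu<1-4\delta^2$ at order $6s$. A Gaussian dictionary with $M=O(\epsilon^{-1}s\log(eN/s))$ rows has $\delta^2\le\epsilon/8$ with high probability [2, Ch. 9]. One such dictionary therefore serves all $s$-sparse signals with $\|\dot x\|_\infty\le1-\epsilon$. Even with direct observations, nodes of unit slew rate need $\mu\le1$ and a worst-case time of at least $2B$.

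To state the general result, put

$$\langle\zeta\rangle=\max_{0\le j\le n}|\zeta_j|^{1/(1-j\beta)},\qquad E_0=\big\|(\langle\zeta^i(0)\rangle)_{i=1}^N\big\|_{s,2+\beta}.$$

**Theorem 2** (Sharp threshold). *Fix a stable neuron with gain $g$, and let $\delta\in(0,1)$.*

*(a) Suppose $\delta g<1$. There are integers $\omega,\Omega$ and a constant $C$, depending only on the neuron and on $\delta$, with the following property. If $q=\omega s$ and Assumption 1 holds with order $\Omega s$, then for every target $w$ and every solution of (3),*

$$\hat x(t)=T_\lambda(w(t)),\qquad u^{[j]}(t)=w^{(j)}(t)\quad(0\le j\le n)$$

*for all $t\ge CE_0^\beta$.*

*(b) Suppose $\delta g>1$, and let $\lambda=0$ and $\varepsilon=0$. Let $s$ be sufficiently large, $q\ge1$ and $N\ge s+q$. There are a periodic dictionary satisfying Assumption 1 with every order, an $s$-sparse $x\in\mathcal X$, and a solution of (3) whose error $\hat x-x$ is periodic and never zero.*

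**Remark 2.** The relay has $g^2=2/(1-\mu)$ by Lemma 2 below. Its critical speed is thus $\mu=1-2\delta^2$, which Theorem 1 approaches as $q/s$ grows. Part (b) uses a time-varying dictionary. For constant dictionaries, we only locate the critical speed between $1-2\delta^2$ and $1$.

## III. EXACT RECOVERY IN FINITE TIME

We first bound the interference between nodes and treat the relay. We then construct a storage function for a general neuron and prove the two parts of Theorem 2. The RIP controls only $O(s)$ coordinates at a time, so our Lyapunov functions sum over the $O(s)$ nodes with the largest storage. Lemma 4 in the Appendix differentiates such sums.

### A. Interference Between Nodes

**Lemma 1.** *Let $u,w\in\mathbb R^N$, with $T_\lambda(w)$ being $s$-sparse. Then $A(w)=T_\lambda(w)$ and*

$$\|A(u)-A(w)\|_2\le\sqrt\kappa\,\|u-w\|_{K,2}. \tag{5}$$

*If Assumption 1 holds with order $K+L$, then*

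$$\|R_t(u)-R_t(w)-(u-w)\|_{L,2}\le\eta\,\|u-w\|_{K,2}. \tag{6}$$

*Proof.* Since $|w|_{(s+q)}\le\lambda$, we have $A(w)=T_\lambda(w)$. Put

$$b=T_\lambda(u),\qquad z=b-A(w),\qquad\vartheta=|b|_{(s+q)},\qquad v=A(u)-A(w).$$

Then $|z_i|\le|u_i-w_i|$ and $A(u)=T_\vartheta(b)$.

Let $S$ be a set of size $s$ containing the support of $A(w)$. Choose $s+q$ indices at which $|b|$ is largest, and let $Q$ consist of those outside $S$. Then $|Q|\ge q$, $|S\cup Q|\le K$, and $v$ vanishes outside $S\cup Q$.

On $S$ we have $|v_i|\le|z_i|+\vartheta$. The Cauchy–Schwarz inequality gives

$$\|v_S\|_2^2\le(\|z_S\|_2+\sqrt s\,\vartheta)^2\le\kappa(\|z_S\|_2^2+q\vartheta^2).$$

On $Q$ we have $|z_i|\ge\vartheta$ and $v_i^2=(|z_i|-\vartheta)^2\le z_i^2-\vartheta^2$. Hence

$$\|v_Q\|_2^2\le\|z_Q\|_2^2-q\vartheta^2\le\kappa(\|z_Q\|_2^2-q\vartheta^2).$$

Adding the two bounds proves (5).

The vector on the left of (6) is $(\Phi^T\Phi-I)v$. For $|J|\le L$, the principal submatrix of $\Phi^T\Phi-I$ on $J\cup S\cup Q$ has spectral norm at most $\delta$. Thus (6) follows from (5). ∎

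### B. The Relay Network

**Lemma 2.** *For the relay with $\mu<1$, solutions of (4) satisfy*

$$\frac d{dt}\frac{|\zeta_0|^3}3\le-(1-\mu)\zeta_0^2+2\xi^2 \tag{7}$$

*almost everywhere. The relay is stable, and $g^2=2/(1-\mu)$.*

*Proof.* If $|\xi|<|\zeta_0|$, then $\operatorname{sgn}(\zeta_0+\xi)=\operatorname{sgn}\zeta_0$, and the derivative is at most $-(1-\mu)\zeta_0^2$. Otherwise it is at most $(1+\mu)\zeta_0^2\le-(1-\mu)\zeta_0^2+2\xi^2$. This proves (7), stability, and $g^2\le2/(1-\mu)$.

For the reverse inequality, take $d=\mu$ and $c>1$. With $\xi=-c\zeta_0$, the state can rise from $0$ to $1$ at speed $1+\mu$. With $\xi=0$, it then returns to $0$ at speed $1-\mu$. On this trajectory,

$$\frac{\int\zeta_0^2}{\int\xi^2}=\frac1{c^2}\Big(1+\frac{1+\mu}{1-\mu}\Big)=\frac2{c^2(1-\mu)} .$$

Let $c\downarrow1$. ∎

*Proof of Theorem 1.* Put $\rho=\|e\|_{K,3}$, $m=\|e\|_{K,2}$ and $W=\rho^3/3$. The same index sets attain both norms. By (7) and Lemma 4,

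$$\dot W\le-(1-\mu)m^2+2\|\xi\|_{K,2}^2 . \tag{8}$$

Since $R_t(w)=0$, inequality (6) with $L=K$ gives $\|\xi\|_{K,2}\le\eta m$. Hence $\dot W\le-\gamma m^2$. In particular, $\rho$ is nonincreasing. As $m\ge\rho$, we get $\dot\rho\le-\gamma$ almost everywhere while $\rho>0$. This proves the first bound.

Saturation confines $u_i$ to $[-B,B]$. It adds to $\dot u_i$ a term that is nonpositive at $u_i=B$, nonnegative at $u_i=-B$, and zero elsewhere. Since $|w_i|\le B$, this term cannot increase $|e_i|$, so (8) remains valid. Now $\|e\|_\infty\le2B$, which gives $m^2\ge\rho^3/(2B)$. Therefore, while $\rho>0$,

$$\dot\rho\le-\gamma\max\{1,\rho/(2B)\}.$$

Starting from $\rho(0)\le2BK^{1/3}$, we have $\rho\le 2B$ after time $(2B/3\gamma)\ln K$. Zero is reached within a further $2B/\gamma$. ∎

### C. Storage Function of a General Neuron

Write (4) as $\dot\zeta\in F(\zeta,\xi)$. If $Z$ denotes the upper shift matrix of size $n+1$, then

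$$F(\zeta,\xi)=Z\zeta+F(0,\zeta_0+\xi). \tag{9}$$

For $c>0$, let $D_c\zeta=(c^{1-j\beta}\zeta_j)_j$. We have $F(D_c\zeta,c\xi)=c^{-\beta}D_cF(\zeta,\xi)$, so solutions are preserved by the scaling

$$(\zeta(t),\xi(t))\mapsto\big(D_c\zeta(c^{-\beta}t),\ c\,\xi(c^{-\beta}t)\big). \tag{10}$$

We use two published results.

- *Homogeneous converse Lyapunov theorem* [13], [14]. Let $F_0$ be upper semicontinuous with nonempty compact convex values, and let $F_0(D_c\zeta)=c^{-\beta}D_cF_0(\zeta)$. Suppose the origin of $\dot\zeta\in F_0(\zeta)$ is globally asymptotically stable. Then there is a continuous positive definite function $V$, smooth away from $0$ and $D_c$-homogeneous of positive degree, with $\max_{f\in F_0(\zeta)}\nabla V(\zeta)^Tf<0$ for $\zeta\ne0$.
- *Bang-bang principle* [15]. In a linear system with a scalar input, every state reachable at a given time with $|v|\le1$ is reachable at that time with a measurable $v\in\{-1,1\}$.

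**Lemma 3.** *A stable neuron has finite gain, and for $\xi=0$ all solutions of (4) reach the origin in finite time. For every $\bar g>g$ there are a function $U$ and constants $c_1,c_2,c_3>0$ such that*

$$c_1\langle\zeta\rangle^{2+\beta}\le U(\zeta)\le c_2\langle\zeta\rangle^{2+\beta}, \tag{11}$$

*and, along every solution of (4) and for $t_0\le t_1$,*

$$U(\zeta(t_1))-U(\zeta(t_0))\le\int_{t_0}^{t_1}\big(\bar g^2\xi^2-\zeta_0^2-c_3\langle\zeta\rangle^2\big)\,dt. \tag{12}$$

*Proof.* 1) Apply the converse theorem to $F(\cdot,0)$. After replacing $V$ by a power, we may assume its degree is $2+\beta$. Its partial derivatives then have positive degrees, so $V$ is $C^1$ everywhere. By homogeneity, $V$ is bounded above and below by positive multiples of $\langle\zeta\rangle^{2+\beta}$.

The function

$$H(\zeta,\xi)=\max_{f\in F(\zeta,\xi)}\nabla V(\zeta)^Tf$$

is upper semicontinuous, and $H(D_c\zeta,c\xi)=c^2H(\zeta,\xi)$. Compactness gives $H(\zeta,0)\le-2c_0\langle\zeta\rangle^2$ for some $c_0>0$.

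Consider the points with $\langle\zeta\rangle^2+\xi^2=1$ and $H+c_0\langle\zeta\rangle^2\ge0$. They form a compact set on which $\xi\ne0$. On this set, $\xi^2$ is bounded away from zero and $H$ is bounded above. By homogeneity there is $C_0>0$ such that, along solutions,

$$\dot V\le H(\zeta,\xi)\le-c_0\langle\zeta\rangle^2+C_0\xi^2 . \tag{13}$$

As $|\zeta_0|\le\langle\zeta\rangle$, integration gives $g^2\le C_0/c_0$. For $\xi=0$, we obtain $\dot V\le-cV^{2/(2+\beta)}$ for some $c>0$, and hence convergence in finite time.

2) We next show that every state $z$ is reachable from $0$ with

$$\int\xi^2\,dt\le C_1V(z). \tag{14}$$

Choose $d=0$ and $\xi=v-\zeta_0$, where $v(t)\in\{-1,1\}$. Then (4) becomes the linear system $\dot\zeta=Z\zeta-kv$, with $k=(k_0,\dots,k_n)^T$. It is controllable because $k_n\ne0$.

By the bang-bang principle, the states reached at time $1$ contain a neighborhood of $0$. The corresponding inputs $\xi$ are uniformly bounded. This proves (14) on a small level set of $V$. The scaling (10) multiplies both sides of (14) by $c^{2+\beta}$, so (14) holds everywhere.

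3) Following Willems [16], define the available storage

$$S(z)=\sup\int_0^T(\zeta_0^2-g^2\xi^2)\,dt .$$

The supremum is over $T\ge0$ and all solutions starting at $z$ with bounded measurable input. Taking $T=0$ shows that $S\ge0$.

Precede any such solution by the trajectory from step 2. The combined integral is nonpositive by the definition of $g$, so $S(z)\le g^2C_1V(z)$. Concatenating solutions also gives

$$S(\zeta(t_0))\ge\int_{t_0}^{t_1}(\zeta_0^2-g^2\xi^2)\,dt+S(\zeta(t_1)).$$

Together with (13), this shows that $U=S+(\bar g^2-g^2)V/C_0$ satisfies (11) and (12). ∎

### D. Recovery Below the Threshold

The nodes with the largest storage need not have the largest errors $|e_i|$. We sum over a constant multiple of $K$ nodes, so that the last term of (12) absorbs this mismatch.

*Proof of Theorem 2(a).* Choose $\bar g>\max\{g,1\}$ with $\bar g\delta<1$. Choose an integer $\omega$ so large that $q=\omega s$ gives $\bar g\eta<1$. Take $U$ from Lemma 3, and let $p=2/(2+\beta)$. By (11), there are $b_1,b_2>0$ with

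$$c_3\langle\zeta\rangle^2\ge2b_1U^p,\qquad\zeta_0^2\le b_2U^p .$$

Let $L=\ell K$, where $\ell$ is a fixed integer with $\ell\ge\max\{1,b_2/b_1\}$. Put $\Omega=(\ell+1)(\omega+2)$, so that $K+L=\Omega s$.

Write $U_i=U(\zeta^i)$. At each time, let $J$ index $L$ largest values of $U_i$, and set

$$W=\sum_{i\in J}U_i,\qquad Y=\sum_{i\in J}U_i^p,\qquad m=\|e\|_{K,2}.$$

By (12) and Lemma 4, almost everywhere,

$$\dot W\le\bar g^2\|\xi\|_{L,2}^2-\|e_J\|_2^2-2b_1Y .$$

For $i\notin J$ we have $e_i^2\le b_2U_i^p\le b_2Y/L$. Therefore

$$m^2\le\|e_J\|_2^2+Kb_2Y/L\le\|e_J\|_2^2+b_1Y,$$

and consequently

$$\dot W\le\bar g^2\|\xi\|_{L,2}^2-m^2-b_1Y. \tag{15}$$

So far we have used only $w\in\mathcal X$.

For a target, (6) gives $\|\xi\|_{L,2}\le\eta m$. Also $Y\ge W^p$, because $p<1$. Thus $\dot W\le-b_1W^p$, and $W$ is nonincreasing by Lemma 4.

While it is positive, the nonincreasing function $W^{1-p}$ has derivative at most $-b_1(1-p)$ almost everywhere. It therefore vanishes by time

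$$\frac{W(0)^{1-p}}{b_1(1-p)}.$$

Finally, $W(0)\le c_2(L/s)E_0^{2+\beta}$ and $(2+\beta)(1-p)=\beta$, so this time is at most $CE_0^\beta$. When $W=0$, every $\zeta^i$ is zero, and $\hat x=A(w)=T_\lambda(w)$. ∎

### E. Failure Above the Threshold

*Proof of Theorem 2(b).* Since $g>1/\delta$, some solution of (4) with $\zeta(0)=0$ satisfies

$$\int_0^T(\delta^2\zeta_0^2-\xi^2)\,dt>0. \tag{16}$$

We first make its input piecewise continuous. Put $r=\zeta_0+\xi$. By (9), $\dot\zeta=Z\zeta+f$, where $(r,f)$ takes values almost everywhere in the closed set $\{(r,f):f\in F(0,r)\}$.

Approximate $(r,f)$ in $L^2$ by step functions, and move each value to a nearest point of this set. This at most doubles the error. Solve $\dot\zeta=Z\zeta+f$ from $0$ with the new $f$, and put $\xi=r-\zeta_0$ with the new $r$. The result solves (4). As the approximation improves, $\zeta$ converges uniformly and $\xi$ converges in $L^2$, so (16) is preserved.

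Continue the solution with $\xi=0$ until it returns to the origin, at a finite time $P$. This does not decrease the integral in (16). Extend $\zeta$, $\xi$ and $d$ with period $P$.

The function $\delta^2\zeta_0^2-\xi^2$ is Riemann integrable and has positive mean. Hence, for all sufficiently large $s$,

$$\sum_{i=1}^s(\delta^2\zeta_0^2-\xi^2)(t+iP/s)>0\qquad\text{for every }t .$$

Define $\mathbf e,\boldsymbol\xi\in\mathbb R^s$ by $\mathbf e_i(t)=\zeta_0(t+iP/s)$ and $\boldsymbol\xi_i(t)=\xi(t+iP/s)$. Then $\|\boldsymbol\xi\|_2<\delta\|\mathbf e\|_2$ at all times.

Let $\Delta(t)$ be $\|\boldsymbol\xi\|_2/\|\mathbf e\|_2$ times the Householder reflection taking the direction of $\mathbf e$ to that of $\boldsymbol\xi$. Use the identity in place of the reflection if the directions agree, and put $\Delta=0$ if $\boldsymbol\xi=0$. This matrix is symmetric, measurable and periodic, and it satisfies $\|\Delta\|\le\delta$ and $\Delta\mathbf e=\boldsymbol\xi$. The dictionary

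$$\Phi(t)=\operatorname{diag}\big((I+\Delta(t))^{1/2},\,I_{N-s}\big)$$

therefore satisfies Assumption 1 with every order.

For $i\le s$, choose $x_i$ with $x_i^{(n+1)}(t)=-d(t+iP/s)$, and put

$$u_i^{[j]}(t)=x_i^{(j)}(t)+\zeta_j(t+iP/s).$$

Set all other coordinates to zero. Then $x\in\mathcal X$, and both $x$ and $u$ are $s$-sparse. Thus $A(u)=u$ and

$$R_t(u)=\Phi^T\Phi(u-x)=(\mathbf e+\boldsymbol\xi,\,0).$$

It follows from (4) that these functions solve (3). The error $\hat x-x=(\mathbf e,0)$ is periodic and never zero. ∎

Replacing $I_{N-s}$ by a wide RIP matrix gives an underdetermined example with the RIP order of that matrix.

## IV. DISCUSSIONS

Theorem 1 also gives a local tracking result for the unmodified network of [1].

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that $|w(t)|_{(s+1)}\le\lambda-\chi$ for all $t$, where $\chi>0$. If $\|u(0)-w(0)\|_{K,3}<\chi q^{1/3}$, then every solution of (2) with $\alpha=0$ equals $w$ from time $\|u(0)-w(0)\|_{K,3}/\gamma$ onward.*

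*Proof.* While $\|e\|_{K,3}<\chi q^{1/3}$, fewer than $q$ entries satisfy $|e_i|\ge\chi$. Hence fewer than $s+q$ entries of $|u|$ exceed $\lambda$, and (2) coincides with the relay network. Along that network $\|e\|_{K,3}$ is nonincreasing, so the solution never leaves this region. Apply Theorem 1. ∎

Here $s$ may exceed the size of the support of $x^*$, so the margin $\chi$ does not prevent support changes.

For $\alpha\in(0,1)$, the state of (2) cannot follow a moving target exactly, since a zero residual forces $\dot u=0$. For constant targets, our method does give a settling time for the capped network. The relevant inequality is

$$\lceil\tau\rfloor^\alpha\ge\tfrac78-2(1-\tau)^2\qquad(\tau\in\mathbb R).$$

It is clear for $\tau\ge1$. On $[0,1]$ it follows from $\tau^\alpha\ge\tau$, and for $\tau<0$ from $\lceil\tau\rfloor^\alpha\ge\tau-1$. Taking $\tau=1+\xi/\zeta_0$ yields

$$\frac d{dt}\frac{|\zeta_0|^{3-\alpha}}{3-\alpha}\le-\tfrac78\zeta_0^2+2\xi^2 .$$

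With $q=s$ and $4\delta^2<7/8$ at order $6s$, the proof of Theorem 1 then gives convergence by time

$$\frac{\|e(0)\|_{3s,\,3-\alpha}^{1-\alpha}}{(1-\alpha)(7/8-4\delta^2)} .$$

This argument is independent of the one in [1]. With $G=\Phi^T\Phi-I$ and in the notation of that paper, the function [1, Eq. (9)] has gradient $\tilde u+\operatorname{diag}(G\mathbf 1)\tilde a$. In general this differs from the vector $\tilde u+G\tilde a$ used in [1, Eq. (10)], so we have not relied on that calculation.

The cap on active nodes requires one global signal. In the relay network, $\theta(u(t))$ is $1$-Lipschitz. An extra node $\dot\vartheta=2\operatorname{sgn}(\theta(u)-\vartheta)$ therefore reproduces it exactly after a finite time. This node only has to compare $\vartheta$ with $\lambda$ and count the nodes above $\vartheta$.

Several ingredients come from earlier work. Order-statistic thresholds were studied for static iterations in [17], [18], and retaining more than $s$ entries to improve a thresholding bound appears in [19]. Gains and small-gain theorems for homogeneous systems are developed in [20]. Time shifts are a classical tool for proving the necessity of small-gain conditions [21], [22]. To our knowledge, the cubic estimate for sparse relay networks, the summation over the largest node storages, and the resulting exact threshold are new.

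## V. EXTENSION TO NOISY AND SAMPLED MEASUREMENTS

We now allow noise and signals that are only approximately sparse. Let $x_s$ retain the $s$ largest entries of $x$ in magnitude, with ties broken by index, and put

$$\sigma(t)=\|x-x_s\|_2+\|y-\Phi x_s\|_2 .$$

For an $s$-sparse signal, $\sigma=\|\varepsilon\|_2$.

**Theorem 3.** *In the setting of Theorem 2(a), let $\lambda=0$ and let $x\in\mathcal X$ be arbitrary. Define $E_0$ with $w=x$. Every solution satisfies*

$$\int_0^T\|\hat x-x\|_2^2\,dt\le C'\Big(E_0^{2+\beta}+\int_0^T\sigma^2\,dt\Big)\qquad(T\ge0),$$

$$\limsup_{t\to\infty}\|u^{[j]}-x^{(j)}\|_\infty\le C'\big(\sup_t\sigma\big)^{1-j\beta}\qquad(0\le j\le n).$$

*The constant $C'$ depends only on the neuron and on $\delta$.*

*Proof.* Keep the notation of Section III-D, with $e=u-x$, and apply Lemma 1 to the pair $u,x_s$. We have $\|u-x_s\|_{K,2}\le m+\|x-x_s\|_2$ and $R_t(x_s)=\Phi^T(\Phi x_s-y)$. The RIP gives $\|R_t(x_s)\|_{L,2}\le\sqrt2\,\|y-\Phi x_s\|_2$. Since $\eta<1$ and $\kappa\le2$, it follows that

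$$\|\xi\|_{L,2}\le\eta m+2\sigma,\qquad\|\hat x-x\|_2\le\sqrt2\,m+3\sigma .$$

Insert the first bound into (15) and maximize over $m$:

$$\dot W\le-b_1Y+C_2\sigma^2,\qquad C_2=\frac{4\bar g^2}{1-\bar g^2\eta^2}.$$

Since $m^2\le b_2Y$, integration proves the first claim.

For the second, fix $W_*$ with $b_1W_*^p>C_2\sup_t\sigma^2$. Whenever $W>W_*$, its derivative is bounded above by a negative constant. Lemma 4, applied to the maximum of $W$ and $W_*$, shows that $W\le W_*$ from some time onward. The claim follows from (11). ∎

Neither bound contains a lag term, and no regularity of the noise is needed. The same estimates cover the Euler discretization of the relay network, in which every node is an up/down counter.

**Theorem 4.** *Under the hypotheses of Theorem 1, let $\lambda=0$ and $\varepsilon=0$, and let $x\in\mathcal X$ be $s$-sparse. At the times $t_l=lh$, update*

$$u(t_{l+1})\in u(t_l)-h\operatorname{sgn}R_{t_l}(u(t_l)).$$

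*Interpolate $u$ linearly and put $\hat x=A(u)$. Then*

$$\limsup_{T\to\infty}\frac1T\int_0^T\|\hat x-x\|_2^2\,dt\le\frac{128\,\kappa Kh^2}{\gamma^2}.$$

*For any estimator using the same samples, this error is at least $s\mu^2h^2/12$ for some $s$-sparse $x\in\mathcal X$.*

*Proof.* On $[t_l,t_{l+1})$, the errors satisfy (4) with $\xi(t)=R_{t_l}(u(t_l))-e(t)$. Also $\|e(t)-e(t_l)\|_{K,2}\le2h\sqrt K$. By (6),

$$\|\xi(t)\|_{K,2}\le\eta m(t)+\nu,\qquad\nu=4h\sqrt K .$$

Using (8) and $2\eta^2\le1-\gamma$, we obtain

$$\dot W\le-\gamma m^2+4\eta m\nu+2\nu^2\le-\frac\gamma2m^2+\frac4\gamma\nu^2 .$$

Integration and (5) prove the upper bound.

For the lower bound, let $x$ have $s$ entries equal to $\mu\operatorname{dist}(t,h\mathbb Z)$ and all others zero. The signals $x$ and $-x$ produce identical samples. By the parallelogram identity, the error for one of them is at least the time average of $\|x\|_2^2$, which is $s\mu^2h^2/12$. ∎

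For $q=s$ and fixed $\mu,\gamma>0$, both bounds have order $sh^2$.

## VI. CONCLUSION

A sliding-mode network with a capped active set recovers moving sparse signals exactly from $O(s\log(eN/s))$ measurements. Relay nodes do so up to a fraction $1-2\delta^2$ of their slew rate, and higher-order nodes recover the derivatives as well. For dictionaries that may vary in time, the critical restricted isometry constant is the reciprocal of the noise gain of one neuron. The boundary case $\delta g=1$, the exact threshold for constant dictionaries, and a global version of Corollary 1 remain open.

## APPENDIX

**Lemma 4.** *Let $f_1,\dots,f_N$ be real functions satisfying*

$$f_i(t_1)-f_i(t_0)\le\int_{t_0}^{t_1}h_i\,dt\qquad(t_0\le t_1),$$

*where each $h_i$ is locally integrable. Let $W=\max_{|J|=k}\sum_{i\in J}f_i$. Then $W$ is differentiable almost everywhere, and*

$$W(t_1)-W(t_0)\le\int_{t_0}^{t_1}\dot W\,dt .$$

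*For almost every $t$, every set $J$ attaining the maximum satisfies $\dot W(t)\le\sum_{i\in J}h_i(t)$.*

*Proof.* Each function $f_i-\int_0^th_i$ is nonincreasing. Choosing a maximizing set at the later of two times shows that $W-\int_0^t\sum_i|h_i|$ is nonincreasing too.

A nonincreasing function $\varphi$ is differentiable almost everywhere and satisfies $\varphi(t_1)-\varphi(t_0)\le\int_{t_0}^{t_1}\dot\varphi$. This proves the first two claims, and also $\dot f_i\le h_i$ almost everywhere.

Take $t>0$ at which all these derivatives exist and these inequalities hold. If $J$ attains the maximum at $t$, the nonnegative function $W-\sum_{i\in J}f_i$ vanishes at $t$. Its derivative there is therefore zero, which proves the last claim. ∎
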